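\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DKL}[2]{D_{\mathrm{KL}}(#1\|#2)}
\newcommand{\tow}{\mathcal{T}_n}

\title{Matryoshka Policy Gradient Converges at a Dimension-Free Rate:\\ Upper and Lower Bounds of Tower Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matryoshka Policy Gradient (MPG) trains one log-linear policy per step of a fixed-horizon entropy-regularized task. The global convergence theorem of Ged and Veiga for MPG has no rate, and requires exact gradients and a learning rate that is exponentially small in the horizon $n$. We give a quantitative theorem for arbitrary measurable state and action spaces and bounded features in a Hilbert space, in which only the optimal policy has to be realizable. For every learning rate below a sharp threshold, which does not depend on $n$, the optimality gaps are summable, with a bound that involves no dimension, eigenvalue or distribution mismatch. In finite dimension the convergence is linear. The bound is a tower of exponentials of height $n$, and we prove that a tower is necessary: on a well-conditioned task with two actions and one parameter per step, the gap stays above a constant during a tower of height $\lfloor n/2\rfloor$ iterations. We also prove that MPG with one sampled trajectory per update converges almost surely from any initialization, at rate $O(t^{-1}\log^2t)$ in finite dimension. Finally, a counterexample shows that global convergence fails without realizability, contrary to what had been claimed, and we prove instead a guarantee that is quadratic in the approximation error.
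\end{abstract}

\noindent\textbf{Keywords:} reinforcement learning, policy gradient, entropy regularization, convergence rates, lower bounds

\section{Introduction}

Policy Gradient (PG) methods, which go back to \citet{Williams92}, perform gradient ascent on a non-concave objective. For tabular softmax policies, they nevertheless find the optimum \citep{Agarwal21}, and they do so at a linear rate when the rewards are regularized by entropy \citep{Mei20}. Much less is known with function approximation. One difficulty is that the gradient at a policy $\pi$ involves the $Q$-function of $\pi$, which the features may represent poorly even when they represent the optimal $Q$-function exactly.

\citet{GV24} considered this situation for a fixed horizon $n$. Their algorithm, \emph{Matryoshka Policy Gradient} (MPG), simultaneously trains $n$ log-linear policies, one for each number of remaining steps. Their main theorem states that MPG converges to the optimal policy when that policy is realizable, including in continuous spaces. They also state an extension to the non-realizable case (these are Theorems 2 and 3 of the arXiv version). They leave open the rate of convergence and the behavior of the actual, sample-based algorithm. The present paper addresses both questions.

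\paragraph{Contributions.}
Write $\tau$ for the temperature and $\|\psi\|$ for the bound on the features.
\begin{enumerate}[label=(\roman*)]
\item Under realizability, the optimality gaps of exact MPG are summable for every learning rate $\eta<2\tau/\|\psi\|^2$, and this threshold is sharp. The bound is explicit and dimension-free. It gives an $O(1/t)$ rate for the last iterate when $\eta$ is small, and the rate is linear in finite dimension (Theorem~\ref{thm:main}).
\item The bound is a tower of exponentials of height $n$. We show that height $\lfloor n/2\rfloor$ is necessary, so the worst-case training time of MPG is not an elementary function of the horizon (Theorem~\ref{thm:lower}). Giving each step its own learning rate reduces the tower to a single exponential (Proposition~\ref{prop:geometric}).
\item Sampled MPG, with one trajectory per update and no projection or clipping, converges almost surely from every initialization, with last-iterate rates (Theorem~\ref{thm:sampled}).
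\item The non-realizable theorem of \citet{GV24} is false (Proposition~\ref{prop:counter}). In its place, we show that an approximation error $\varepsilon$ costs $O(\varepsilon^2)$ (Theorem~\ref{thm:approx}).
\end{enumerate}

\paragraph{Comparison with previous results and approaches.}
The realizable theorem of \citet{GV24} concerns subsets of $\RR^d$, continuous transitions, and finitely many continuous features that are non-degenerate at every state. Its learning rate is $O(3^{-n})$. We remove these restrictions and give a different proof.

The closest quantitative result is that of \citet{CSS26}, who prove linear convergence of the exact gradient flow for finite-dimensional log-linear policies in general spaces. They assume that the $Q$-function of \emph{every} softmax policy is realizable. They also impose conditions on the features that make the regularizer coercive, and these exclude finite action sets. We need neither assumption. Their task is discounted and their policy is stationary, so neither result formally contains the other. Rates with function approximation are also known for the preconditioned method, natural PG \citep{Cayci24}.

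For entropy-regularized softmax PG with sampled gradients, the global guarantees that we know of are tabular and use an exploring initial distribution. \citet{Ding25} need a first phase with large batches, and \citet{Labbi26} add a projection. The almost sure rates of \citet{Weissmann24} for this problem require a start near the optimum.

Regarding lower bounds, \citet{Li23} show that unregularized tabular PG can need a number of iterations that is doubly exponential in the effective horizon, and they ask about the effect of entropy regularization. We take from them the general idea of chaining blocks so that each one amplifies the delay of the previous one. Our blocks rely on function approximation, and each of them exponentiates a power of the delay.

Our upper bounds use neither a {\L}ojasiewicz inequality nor coercivity. We follow the distance of each block of parameters to its optimal value, as \citet{Mei20} do for the regularized tabular bandit. The new ingredient is that the total increase of this squared distance is controlled by the gaps of the shorter horizons, summed over training. This allows an induction on the horizon. Inductions on the horizon also appear in \citet{GV24}, for critical points, and in \citet{Klein24}, for tabular steps trained one after another.

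\section{Fixed-horizon max-entropy RL}

\subsection{Definitions}

\paragraph{Markov Decision Process.}
The state and action spaces $\mathcal S,\mathcal A$ are arbitrary measurable spaces. We are given a transition kernel $p$, a reward kernel $p_{\mathrm{rew}}$ supported in $[-\bar r,\bar r]$ with mean $r(a,s)$, an initial law $\nu$, and a baseline kernel $\bar\pi$ from $\mathcal S$ to $\mathcal A$. A policy is a family $\pi=(\pi^{(1)},\dots,\pi^{(n)})$ of kernels from $\mathcal S$ to $\mathcal A$.

We index an episode by the number of \emph{remaining} steps. Thus $S_n\sim\nu$ and, for $i=n,\dots,1$,
\[
A_i\sim\pi^{(i)}(\cdot|S_i),\qquad R_i\sim p_{\mathrm{rew}}(\cdot|S_i,A_i),\qquad S_{i-1}\sim p(S_i,A_i,\cdot).
\]

\paragraph{Value and Q functions.}
For a temperature $\tau>0$, set $V^{(0)}_\pi=0$ and
\begin{align*}
Q^{(i)}_\pi(a,s)&=r(a,s)+\int V_\pi^{(i-1)}(s')\,p(s,a,\dd s'),\\
V^{(i)}_\pi(s)&=\int Q^{(i)}_\pi(a,s)\,\pi^{(i)}(\dd a|s)-\tau\DKL{\pi^{(i)}}{\bar\pi}(s).
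\end{align*}

\subsection{Objective and optimal policy}

The objective is $J_n(\pi)=\int V_\pi^{(n)}\dd\nu$. By the Gibbs variational principle and induction on $i$, it is maximized by the policy $\pi_*$ given recursively by
\begin{equation}\label{eq:opt}
\frac{\dd\pi_*^{(i)}}{\dd\bar\pi}(a|s)=e^{(Q_*^{(i)}(a,s)-V_*^{(i)}(s))/\tau},\qquad
V_*^{(i)}(s)=\tau\log\int e^{Q_*^{(i)}(a,s)/\tau}\,\bar\pi(\dd a|s),
\end{equation}
where $Q_*=Q_{\pi_*}$ and $V_*=V_{\pi_*}$; see \citet[Section 2.2]{GV24}. As in that paper, $\pi_t\to\pi_*$ means that for each $i$, the density $\frac{\dd\pi_t^{(i)}}{\dd\pi_*^{(i)}}(A_i|S_i)$ tends to $1$ for almost every episode of $\pi_*$.

\section{Matryoshka Policy Gradient}

\subsection{Policy parametrization and updates}

For each $i$, let $\psi^{(i)}$ be a measurable map from $\mathcal A\times\mathcal S$ to a separable Hilbert space $\mathcal H_i$, with norm at most $\|\psi\|\in(0,\infty)$. A parameter $\theta=(\theta^{(1)},\dots,\theta^{(n)})\in\mathcal H:=\bigoplus_i\mathcal H_i$ defines the policy
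\[
\pi_\theta^{(i)}(\dd a|s)\propto\exp\big(\theta^{(i)}\cdot\psi^{(i)}(a,s)/\tau\big)\,\bar\pi(\dd a|s).
\]
Its \emph{gap} is $\Delta(\theta):=J_n(\pi_*)-J_n(\pi_\theta)$. Starting from a deterministic $\theta_0$, and writing $\pi_t=\pi_{\theta_t}$, \emph{exact MPG} is
\begin{equation}\label{eq:exact}
\theta_{t+1}=\theta_t+\eta\nabla_\theta J_n(\pi_t).
\end{equation}
\emph{Sampled MPG}, the algorithm of \citet{GV24}, draws one new episode from $\pi_t$ and sets
\begin{equation}\label{eq:sampled}
\theta_{t+1}=\theta_t+\eta_tG_t,\qquad
G_t^{(i)}=\sum_{j\le i}\Big(R_j-\tau\log\frac{\dd\pi_t^{(j)}}{\dd\bar\pi}(A_j|S_j)\Big)\nabla_{\theta^{(i)}}\log\frac{\dd\pi_t^{(i)}}{\dd\bar\pi}(A_i|S_i).
\end{equation}

\paragraph{Normalization.}
Divide the rewards by $\tau$, and replace $(\tau,\psi,\theta,\eta)$ by
\[
\Big(1,\ \frac{\psi}{2\|\psi\|},\ \frac{2\|\psi\|}{\tau}\theta,\ \frac{4\|\psi\|^2}{\tau}\eta\Big).
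\]
The policies produced by \eqref{eq:exact} and \eqref{eq:sampled} do not change, and the gap is divided by $\tau$. Unless stated otherwise, we therefore take
\[
\tau=1,\qquad \|\psi^{(i)}(a,s)\|\le 1/2 .
\]
The condition $\eta<8$ below reads $\eta<2\tau/\|\psi\|^2$ in the original units.

\subsection{Convergence rates: the realizable case}

\begin{enumerate}[label=\textbf{A\arabic*.}]
\item \textbf{Realizability.} The optimal policy equals $\pi_{\theta_*}$ for some $\theta_*\in\mathcal H$.
\end{enumerate}
Let $\exp_k$ be the $k$-fold iterate of the exponential, and put
\[
\tow(D,\eta):=\exp_n\Big(\frac{7(D+2)^2}{(1-\eta/8)^2}\Big).
\]
The Fisher information at the optimum is the self-adjoint operator $F$ on $\mathcal H$ defined by
\[
v\cdot Fv=\sum_{i=1}^n\EE_{\pi_*}\big[\mathrm{Var}\big(v^{(i)}\cdot\psi^{(i)}(A_i,S_i)\,\big|\,S_i\big)\big].
\]
It is allowed to be singular.

\begin{thm}\label{thm:main}
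Assume \textbf{A1}. Run exact MPG from any $\theta_0$ with any $\eta\in(0,8)$, and let $D=\max_i\|\theta_0^{(i)}-\theta_*^{(i)}\|$.
\begin{enumerate}[label=(\roman*)]
\item The parameters are bounded, $\pi_t\to\pi_*$, and
\[
\sum_{t\ge0}\Delta(\theta_t)\le\frac{\tow(D,\eta)}{\eta}.
\]
\item If $\eta\le 1/(n(1+\Delta(\theta_0)))$, then $\Delta(\theta_t)\le\tow(D,\eta)/(\eta(t+1))$ for all $t\ge0$.
\item If $\dim\mathcal H<\infty$, then $\theta_t$ converges to the optimal parameter nearest to $\theta_0$, and
\[
\limsup_{t\to\infty}\Delta(\theta_t)^{1/t}\le\max_\lambda\,(1-\eta\lambda)^2<1,
\]
where $\lambda$ ranges over the non-zero eigenvalues of $F$ and an empty maximum is $0$.
\end{enumerate}
For every $\eta>8$, there is a realizable two-armed bandit on which $\Delta(\theta_t)\not\to0$ for all but countably many $\theta_0$.
\end{thm}

\paragraph{Intuition of the proof: two steps.}
The one-step policy faces a realizable bandit problem, with a state distribution that moves during training. Whatever this distribution is, $\|\theta_t^{(1)}-\theta_*^{(1)}\|^2$ decreases by at least a fixed multiple of the current one-step gap. These gaps are therefore summable.

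The two-step policy follows $Q^{(2)}_{\pi_t}$, which need not lie in the span of the features, so $\|\theta_t^{(2)}-\theta_*^{(2)}\|^2$ can increase. The increase is at most a multiple of the mean square of $Q_*^{(2)}-Q^{(2)}_{\pi_t}$ under $\pi_t$. This function is non-negative and bounded, and its mean under $\pi_t$ is exactly the one-step gap. Hence the total increase is finite, and the argument can be repeated. All expectations are taken under the current policy, which is why no distribution mismatch appears.

\subsection{Lower bound: a tower is necessary}

Each round of the above induction costs one exponential. The next theorem shows that this reflects the behavior of the algorithm.

\begin{thm}\label{thm:lower}
There are absolute constants $D_0,c_0>0$ with the following property. For every $n\ge2$, there is a task with two actions, zero rewards and $\mathcal H=\RR^n$, which satisfies \textbf{A1} with $\theta_*=0$ and whose non-zero Fisher eigenvalues are at least $c_0/n^2$. There is also an initialization with $\max_i|\theta_0^{(i)}|\le D_0$ such that, for every $\eta\in(0,8)$, exact MPG satisfies
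\[
\Delta(\theta_t)\ge10\qquad\text{for all }\ t<\exp_{\lfloor n/2\rfloor}(8)/\eta .
\]
\end{thm}

Thus, for $D\le D_0$ and $\eta\le4$, the worst-case number of iterations needed to reach gap $1$ lies between $\exp_{\lfloor n/2\rfloor}(8)/\eta$ and $\exp_n(O(1))/\eta$. On this task the asymptotic rate of Theorem~\ref{thm:main}(iii) is at most $1-c_0\eta/n^2$ for such $\eta$, so it gives no indication of the training time.

\paragraph{Intuition of the proof: a latch.}
The task is a chain of blocks with two parameters $(x,z)$ each. While the previous block plays badly, its error drives $x$ away from its optimal value $0$, to a distance of order $T^{1/3}$ after time $T$. When the previous block recovers, the error of $x$ itself drives $z$ upwards. This closes the access to the only states from which $x$ could be corrected quickly. What remains is a saturated softmax, which needs a time exponential in $x$ to recover. During that time, the block misleads the next one.

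\medskip
This mechanism can be prevented by training short horizons faster than long ones, in the spirit of multiple time scales \citep{Borkar97} and of the backward training of \citet{Klein24}.

\begin{prop}\label{prop:geometric}
Assume \textbf{A1}. Let $b\ge1+\max_i\|\theta_0^{(i)}-\theta_*^{(i)}\|$ and $\zeta=6nb^3e^b$. If exact MPG uses the learning rate $\zeta^{-i}$ for $\theta^{(i)}$, then $\sum_{t\ge0}\Delta(\theta_t)\le\zeta^{n+1}$.
\end{prop}

\subsection{Global convergence: sampled trajectories}

\begin{thm}\label{thm:sampled}
Assume \textbf{A1}. Run sampled MPG from any $\theta_0$, with deterministic $\eta_t>0$ such that $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. The following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item The parameters are bounded, $\Delta(\theta_t)\to0$ and $\pi_t\to\pi_*$.
\item If $\eta_t=\eta(t+1)^{-\gamma}$ with $2/3<\gamma<1$, then $\Delta(\theta_t)=o(t^{\gamma-1})$.
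\item If $\dim\mathcal H<\infty$, $\eta_t$ is non-increasing and $1/\eta_{t+1}-1/\eta_t\to0$, then $\Delta(\theta_t)=O(\eta_t\log t)$.
\end{enumerate}
\end{thm}

In finite dimension, the schedule $\eta_t=\eta\log(t+3)/(t+3)$ thus gives $\Delta(\theta_t)=O(t^{-1}\log^2t)$ for every $\eta>0$. It requires no knowledge of the task.

\subsection{Beyond the realizability assumption}

According to \citet[Theorem 3]{GV24}, exact MPG converges to the best parametric policy even when \textbf{A1} fails. The following bandit satisfies their assumptions. We state it without rescaling the feature, and their condition on the learning rate then implies $\eta<1/432$.

\begin{prop}\label{prop:counter}
Take $n=1$, one state, $\mathcal A=\{-1,0,1\}$, a uniform baseline, $\tau=1$, $\psi(a)=a$, and rewards $r(-1)=10$, $r(0)=0$, $r(1)=12$. For all $\theta_0\le-1$ and $0<\eta\le1/7$, exact MPG satisfies $J_1(\pi_t)\le\sup_\theta J_1(\pi_\theta)-0.9$ for all $t$.
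\end{prop}

Their proof uses the Pythagorean identity for exponential families. That identity applies to the minimization of $\theta\mapsto\DKL{\pi_*}{\pi_\theta}$, whereas MPG minimizes $\theta\mapsto\DKL{\pi_\theta}{\pi_*}$. It is familiar in variational inference that the latter can have several local minima \citep{Minka05}.

Theorem~\ref{thm:main} is nevertheless stable under approximation errors. For $\vartheta\in\mathcal H$, let
\[
\varepsilon(\vartheta):=\max_i\,\sup_{s}\,\operatorname{osc}\big(\vartheta^{(i)}\cdot\psi^{(i)}(\cdot,s)-Q_*^{(i)}(\cdot,s)\big),
\]
where $\operatorname{osc}$ is the essential supremum minus the essential infimum under $\bar\pi(\cdot|s)$. By \eqref{eq:opt}, \textbf{A1} means that $\varepsilon(\theta_*)=0$.

\begin{thm}\label{thm:approx}
Run exact MPG from any $\theta_0$ with $0<\eta\le1/(n(1+\Delta(\theta_0)))$. For every $\vartheta$ with $\varepsilon(\vartheta)\le1$ and every $t\ge0$,
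\[
\Delta(\theta_t)\le\tow(D,\eta)\max\Big\{\frac1{\eta(t+1)},\,2\varepsilon(\vartheta)^2\Big\},\qquad D=\max_i\|\theta_0^{(i)}-\vartheta^{(i)}\|.
\]
\end{thm}

The exponent $2$ is optimal. With two arms of rewards $0$ and $\varepsilon$, a uniform baseline and zero features, the gap is $\log\cosh(\varepsilon/2)\sim\varepsilon^2/8$.

\section{Conclusion}

Realizability of the optimal policy and boundedness of the rewards and features suffice for MPG to converge globally, with rates, from exact or sampled gradients. With a common learning rate for all steps, the worst-case training time of exact MPG is a tower of exponentials whose height is linear in the horizon.

\paragraph{Limitations.}
(a) The heights in Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor of two. (b) The lower bound is proved for exact gradients only, and the rates of Theorem~\ref{thm:sampled} are asymptotic. (c) As in \citet{GV24}, different steps do not share parameters, and our induction depends on this.

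\appendix
\section*{Appendix}

Appendix~\ref{app:basic} contains the estimates common to all upper bounds. Appendices~\ref{app:exact} and~\ref{app:sampled} treat exact and sampled MPG. Appendix~\ref{app:lower} proves the lower bound, and Appendix~\ref{app:counter} gives the counterexamples.

\section{Basic estimates}\label{app:basic}

Fix $\theta$ and a comparison parameter $\vartheta$. Let $\PP_\theta$ and $\PP_*$ be the laws of $(S_i,A_i)_{1\le i\le n}$ under $\pi_\theta$ and $\pi_*$. The function
\[
\mathcal L_\theta:=\log\frac{\dd\PP_\theta}{\dd\PP_*}=\sum_i\log\frac{\dd\pi_\theta^{(i)}}{\dd\pi_*^{(i)}}(A_i|S_i)
\]
is bounded, and each summand depends smoothly on $\theta$ in the supremum norm. This justifies the differentiations below, and shows that all these laws are equivalent.

We write $\nabla_i=\nabla_{\theta^{(i)}}$ and
\begin{gather*}
u_i=\theta^{(i)}-\vartheta^{(i)},\qquad K_i=\DKL{\pi_\theta^{(i)}}{\pi_*^{(i)}},\qquad \Delta_i=\sum_{j\le i}\EE_\theta[K_j(S_j)],\\
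y_i=\theta^{(i)}\cdot\psi^{(i)}-Q^{(i)}_{\pi_\theta},\qquad e_i=Q_*^{(i)}-Q^{(i)}_{\pi_\theta},\qquad \xi_i=\vartheta^{(i)}\cdot\psi^{(i)}-Q_*^{(i)}.
\end{gather*}
The score $\nabla_i\mathcal L_\theta$ equals $\phi_i:=\psi^{(i)}(A_i,S_i)-\EE_\theta[\psi^{(i)}(A_i,S_i)|S_i]$ and has norm at most $1$. For bounded functions on $\mathcal A\times\mathcal S$, define
\[
\langle f,g\rangle_i=\EE_\theta\big[\mathrm{Cov}\big(f(A_i,S_i),g(A_i,S_i)\,\big|\,S_i\big)\big],\qquad |f|_i^2=\langle f,f\rangle_i .
\]
Then $|v\cdot\psi^{(i)}|_i\le\|v\|/2$ and $|\xi_i|_i\le\varepsilon(\vartheta)/2$. In sums over $t$, all these quantities, including the seminorms, are evaluated at $\theta=\theta_t$.

Part (i) of the next lemma is the performance difference identity of \citet{GV24}, and part (ii) is a form of their policy gradient theorem.

\begin{lem}\label{lem:basic}
The following hold for all $\theta$, $\vartheta$ and $i$.
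\begin{enumerate}[label=(\roman*)]
\item $\Delta=\Delta_n=\EE_\theta[\mathcal L_\theta]$ and $e_i(A_i,S_i)=\EE_\theta\big[\sum_{j<i}K_j(S_j)\,\big|\,S_i,A_i\big]$.
\item $v\cdot\nabla_i\Delta=\langle v\cdot\psi^{(i)},y_i\rangle_i$ for all $v\in\mathcal H_i$, so that $\|\nabla_i\Delta\|\le|y_i|_i/2$. The conditional mean of $G_t$ given the past is $-\nabla\Delta(\theta_t)$.
\item If $b_j\ge\|u_j\|+\varepsilon(\vartheta)$ for all $j\le i$, then
\[
|e_i|_i^2\le\Big(\sum_{j<i}b_j\Big)\Delta_{i-1},\qquad \Delta_i\le\Delta_{i-1}+e^{b_i}\big(|y_i|_i^2+|e_i|_i^2\big),\qquad \Delta_i\le\sum_{j\le i}b_j .
\]
\item $\|\nabla^2\Delta(\theta)\|\le n(1+\Delta(\theta))$. If $\Delta(\theta)=0$, then $\nabla^2\Delta(\theta)=F$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Inserting \eqref{eq:opt} in the definition of the value function gives
\[
V_*^{(i)}-V_{\pi_\theta}^{(i)}=K_i+\int e_i\,\dd\pi_\theta^{(i)},\qquad e_i(a,s)=\int\big(V_*^{(i-1)}-V^{(i-1)}_{\pi_\theta}\big)(s')\,p(s,a,\dd s').
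\]
The claim follows by induction on $i$.

(ii) Neither $Q_{\pi_\theta}^{(i)}$ nor the part of the episode that precedes $A_i$ depends on $\theta^{(i)}$. Since $\EE_\theta[\phi_i|S_i]=0$, we get
\[
\nabla_iJ_n=\EE_\theta\Big[\phi_i\Big(Q^{(i)}_{\pi_\theta}(A_i,S_i)-\log\frac{\dd\pi_\theta^{(i)}}{\dd\bar\pi}(A_i|S_i)\Big)\Big]=-\EE_\theta[\phi_i\,y_i(A_i,S_i)].
\]
The factor in large parentheses is the conditional mean, given $(S_i,A_i)$, of the regularized return in \eqref{eq:sampled}.

(iii) Fix $s$ and let $f=(y_j-e_j)(\cdot,s)=(u_j\cdot\psi^{(j)}+\xi_j)(\cdot,s)$. Then $\operatorname{osc}f\le b_j$ and $\pi_\theta^{(j)}\propto e^f\pi_*^{(j)}$. With expectations under $\pi_\theta^{(j)}(\cdot|s)$, this gives $K_j(s)=\log\EE[e^{-(f-\EE f)}]$. Since $e^x\le1+x+e^{b_j}x^2/2$ for $x\le b_j$,
\[
K_j(s)\le\min\big\{b_j,\ \tfrac12e^{b_j}\mathrm{Var}(f)\big\}.
\]
The second and third inequalities follow, using $|y_i-e_i|_i^2\le2|y_i|_i^2+2|e_i|_i^2$. By (i), $0\le e_i\le\sum_{j<i}b_j$ and $\EE_\theta[e_i(A_i,S_i)]=\Delta_{i-1}$. This gives the first inequality.

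(iv) Let $v$ be a unit vector and $X=\partial_v\mathcal L_\theta=\sum_iv^{(i)}\cdot\phi_i$. Then $X^2\le n$, and
\[
\partial_vX=-\sum_i\mathrm{Var}\big(v^{(i)}\cdot\psi^{(i)}(A_i,S_i)\,\big|\,S_i\big)\in[-1/4,0].
\]
The summands of $X$ are martingale differences, so $\EE_\theta X=0$ and $\EE_\theta X^2=\sum_i|v^{(i)}\cdot\psi^{(i)}|_i^2\le1/4$. Differentiating $\Delta=\EE_*[e^{\mathcal L_\theta}\mathcal L_\theta]$ twice yields
\[
\partial_v^2\Delta=\EE_\theta[(X^2+\partial_vX)\mathcal L_\theta]+\EE_\theta X^2 .
\]
As $xe^x\ge-1/e$, we have $\EE_\theta|\mathcal L_\theta|\le\Delta+2/e$. Hence $|\partial_v^2\Delta|\le n(\Delta+2/e)+1/4\le n(1+\Delta)$. If $\Delta(\theta)=0$, then $\mathcal L_\theta=0$ almost surely, and $\partial_v^2\Delta=v\cdot Fv$.
\end{proof}

All our upper bounds rest on the next inequality. Its left-hand side, multiplied by $\eta$, is the change of $\|u_i\|^2$ in one exact update.

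\begin{lem}\label{lem:energy}
For $0\le\eta<8$ and $\kappa=1-\eta/8$,
\[
-2u_i\cdot\nabla_i\Delta+\eta\|\nabla_i\Delta\|^2\le-\kappa|y_i|_i^2+\kappa^{-1}|e_i+\xi_i|_i^2 .
\]
\end{lem}

\begin{proof}
We have $u_i\cdot\psi^{(i)}=y_i-(e_i+\xi_i)$. By Lemma~\ref{lem:basic}(ii), the left-hand side is at most
\[
-2|y_i|_i^2+2\langle e_i+\xi_i,y_i\rangle_i+\tfrac\eta4|y_i|_i^2=-2\kappa|y_i|_i^2+2\langle e_i+\xi_i,y_i\rangle_i .
\]
The last term is at most $\kappa|y_i|_i^2+\kappa^{-1}|e_i+\xi_i|_i^2$.
\end{proof}

We now deal with redundant parameters. Let $N_i$ be the set of $v\in\mathcal H_i$ such that $v\cdot\psi^{(i)}(A_i,S_i)$ is almost surely a function of $S_i$ alone, and let $N=\bigoplus_iN_i=\ker F$.

\begin{lem}\label{lem:null}
Assume \textbf{A1}. The set of optimal parameters is $\theta_*+N$. The iterates of exact MPG, and almost surely those of sampled MPG, stay in $\theta_0+N^\perp$. If they are bounded and $\Delta(\theta_t)\to0$, then they converge weakly to the point $\theta_\infty$ of $\theta_*+N$ nearest to $\theta_0$, and $\pi_t\to\pi_*$.
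\end{lem}

\begin{proof}
By Lemma~\ref{lem:basic}(i), $\Delta(\theta)=0$ if and only if $K_i(S_i)=0$ almost surely for all $i$. This means that $\theta-\theta_*\in N$.

For any $\theta$ and any $v\in N_i$, we have $v\cdot\phi_i=0$ almost surely. By separability, $\phi_i\in N_i^\perp$ almost surely. Both updates therefore lie in $N^\perp$.

If a bounded sequence of parameters converges weakly, then the functions $\theta^{(i)}\cdot\psi^{(i)}$ converge pointwise and boundedly. By dominated convergence, the policy densities converge pointwise and the gaps converge. Every weak limit point of $(\theta_t)$ thus belongs to $(\theta_*+N)\cap(\theta_0+N^\perp)=\{\theta_\infty\}$. Hence $\theta_t$ converges weakly to $\theta_\infty$. The densities converge to those of $\pi_{\theta_\infty}$, which coincide almost surely with those of $\pi_*$.
\end{proof}

\section{Proofs: exact gradients}\label{app:exact}

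\begin{lem}\label{lem:tower}
Run exact MPG with $\eta\in(0,8)$. Let $\varepsilon=\varepsilon(\vartheta)\le1$ and $D=\max_i\|\theta_0^{(i)}-\vartheta^{(i)}\|$. For every integer $T\ge1$ with $\eta T\varepsilon^2\le1$,
\[
\max_{t\le T}\max_i\|\theta_t^{(i)}-\vartheta^{(i)}\|\le\tow(D,\eta),\qquad \eta\sum_{t<T}\Delta(\theta_t)\le\tow(D,\eta).
\]
\end{lem}

\begin{proof}
Let $\kappa=1-\eta/8$ and $b_j=\varepsilon+\max_{t\le T}\|\theta_t^{(j)}-\vartheta^{(j)}\|$. Define $M_0=(D+2)/\kappa$ and $M_i=\exp(3M_{i-1}^2)$. We prove by induction on $i$ that
\begin{equation}\label{eq:ind}
\sum_{j\le i}b_j\le M_i,\qquad\eta\sum_{t<T}\Delta_i\le M_i .
\end{equation}
For $i=0$, both left-hand sides vanish.

Suppose that \eqref{eq:ind} holds for $i-1$, and write $M=M_{i-1}$. Since $M\ge M_0$, we have $M\ge2$, $D\le M$ and $1/\kappa\le M/2$. Lemma~\ref{lem:basic}(iii) gives $\eta\sum_{t<T}|e_i|_i^2\le M^2$. Moreover, $|e_i+\xi_i|_i^2\le2|e_i|_i^2+\varepsilon^2/2$. Summing Lemma~\ref{lem:energy} over time, we obtain for all $T'\le T$
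\[
\|\theta_{T'}^{(i)}-\vartheta^{(i)}\|^2+\kappa\eta\sum_{t<T'}|y_i|_i^2\le D^2+\frac{2M^2+1/2}{\kappa}\le M^2+M^3+\frac M4\le2M^3 .
\]
It follows that $b_i\le M^2+1$ and $\eta\sum_{t<T}|y_i|_i^2\le M^4$. Hence $\sum_{j\le i}b_j\le M+M^2+1$ and, by Lemma~\ref{lem:basic}(iii) again,
\[
\eta\sum_{t<T}\Delta_i\le M+e^{M^2+1}(M^4+M^2).
\]
For $M\ge2$, both bounds are at most $e^{3M^2}$. This proves \eqref{eq:ind}.

Finally, $7M_i^2=7\exp(6M_{i-1}^2)\le\exp(7M_{i-1}^2)$. Therefore $M_n\le\exp_n(7M_0^2)=\tow(D,\eta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:approx}}]
We first show that $\Delta(\theta_t)$ is non-increasing. Suppose that $\Delta(\theta)\le\Delta(\theta_0)$ and $g=\nabla\Delta(\theta)\ne0$. The function $\varphi(s)=\Delta(\theta-sg)$ is below $\varphi(0)$ for small $s>0$. If it first returned to $\varphi(0)$ at some $s\le\eta$, then Lemma~\ref{lem:basic}(iv) and Taylor's formula would give
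\[
\varphi(s)\le\varphi(0)-s\|g\|^2+\tfrac12s^2n(1+\Delta(\theta_0))\|g\|^2<\varphi(0),
\]
a contradiction. Hence $\varphi(\eta)<\varphi(0)$, and monotonicity follows by induction.

Let $\varepsilon=\varepsilon(\vartheta)$ and $T=\min\{t+1,\lfloor1/(\eta\varepsilon^2)\rfloor\}$, with $T=t+1$ if $\varepsilon=0$. Since $\eta\varepsilon^2\le1$, the integer part is at least $1$ and at least $1/(2\eta\varepsilon^2)$. Monotonicity and Lemma~\ref{lem:tower} give $\Delta(\theta_t)\le\Delta(\theta_{T-1})\le\tow(D,\eta)/(\eta T)$, which implies the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
With $\vartheta=\theta_*$, Lemma~\ref{lem:tower} applies to every $T$. Together with Lemma~\ref{lem:null}, it proves (i). Part (ii) is Theorem~\ref{thm:approx} with $\vartheta=\theta_*$.

For (iii), Lemma~\ref{lem:null} shows that $w_t=\theta_t-\theta_\infty$ lies in $N^\perp$ and tends to $0$. By Lemma~\ref{lem:basic}(iv),
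\[
w_{t+1}=(I-\eta F)w_t+o(\|w_t\|),\qquad\Delta(\theta_t)=O(\|w_t\|^2).
\]
The eigenvalues of $F$ on $N^\perp$ belong to $(0,1/4]$. On that space, $I-\eta F$ thus has norm $\max_\lambda|1-\eta\lambda|<1$, and (iii) follows.

For the last statement, take two arms with features $\pm1/2$, zero rewards and a uniform baseline. With $\sigma(v)=1/(1+e^{-v})$, we have $\Delta'(\theta)=\theta\sigma'(\theta)$. The gap therefore tends to $0$ only if $\theta_t\to0$, and
\[
\theta_{t+1}=(1-\eta\sigma'(\theta_t))\theta_t .
\]
If $\eta>8$, the factor has modulus larger than $1$ near $0$. So $\theta_t\to0$ only if some iterate equals $0$. The update map is real analytic and non-constant, so this happens for countably many $\theta_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:geometric}}]
Take $\vartheta=\theta_*$. We show by induction on $i$ that $\|u_j\|\le b$ at all times for $j\le i$, and that $\sum_t\Delta_i\le\zeta^{i+1}/(2nb)$. This is trivial for $i=0$.

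If it holds for $i-1$, Lemma~\ref{lem:basic}(iii) gives $\sum_t|e_i|_i^2\le\zeta^i/2$. Apply Lemma~\ref{lem:energy} with $\eta=\zeta^{-i}$, for which $\kappa\ge1/2$. For all $T$,
\[
\|\theta_T^{(i)}-\theta_*^{(i)}\|^2+\tfrac12\zeta^{-i}\sum_{t<T}|y_i|_i^2\le(b-1)^2+1\le b^2 .
\]
Lemma~\ref{lem:basic}(iii) then yields $\sum_t\Delta_i\le\zeta^i\big(\tfrac12+e^b(2b^2+\tfrac12)\big)\le3b^2e^b\zeta^i=\zeta^{i+1}/(2nb)$.
\end{proof}

\section{Proofs: sampled trajectories}\label{app:sampled}

Let $\EE_t$ be the conditional expectation given the episodes used to compute $\theta_t$. We use the theorem of \citet{RS71}. It states that if $Y_t,a_t,b_t,c_t$ are non-negative adapted processes such that
\[
\EE_tY_{t+1}\le(1+a_t)Y_t+b_t-c_t,\qquad\sum_t(a_t+b_t)<\infty\quad\text{a.s.},
\]
then, almost surely, $Y_t$ has a finite limit and $\sum_tc_t<\infty$. Obtaining rates by applying it to a weighted process, as in part (ii) below, is a known device; see \citet{Sebbouh21}. Part (iii) uses exponential moments, a standard tool for stochastic gradient descent \citep{Harvey19}.

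\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sampled}}]
Take $\vartheta=\theta_*$ and write $u_i(t)=\theta_t^{(i)}-\theta_*^{(i)}$. Since $|\log(\dd\pi_\theta^{(j)}/\dd\bar\pi)|\le\|\theta^{(j)}\|$,
\begin{equation}\label{eq:G}
\|G_t^{(i)}\|\le\|u_i(t)\|+H_i(t),\qquad H_i(t):=n\bar r+\sum_{j\le n}\|\theta_*^{(j)}\|+\sum_{j<i}\|u_j(t)\|.
\end{equation}
In particular, each $\theta_t$ is a bounded random variable.

(i) We show by induction on $i$ that, almost surely, $\sup_t\|u_j(t)\|<\infty$ for $j\le i$ and $\sum_t\eta_t\Delta_i<\infty$. This is trivial for $i=0$. If it holds for $i-1$, then almost surely $H_i(t)$ is bounded and, by Lemma~\ref{lem:basic}(iii), $\sum_t\eta_t|e_i|_i^2<\infty$. Lemma~\ref{lem:energy} with $\eta=0$, together with \eqref{eq:G}, gives
\[
\EE_t\|u_i(t+1)\|^2\le(1+2\eta_t^2)\|u_i(t)\|^2+2\eta_t^2H_i(t)^2+\eta_t|e_i|_i^2-\eta_t|y_i|_i^2 .
\]
By the Robbins--Siegmund theorem, $u_i(t)$ is bounded and $\sum_t\eta_t|y_i|_i^2<\infty$, almost surely. Lemma~\ref{lem:basic}(iii) completes the induction. Thus
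\begin{equation}\label{eq:as}
\sup_t\|\theta_t\|<\infty,\qquad\sum_t\eta_t\Delta(\theta_t)<\infty\qquad\text{a.s.}
\end{equation}

By Lemma~\ref{lem:basic}(iii) and (iv), $\|\nabla^2\Delta(\theta)\|$ grows at most linearly in $\|\theta\|$. The sequence $\eta_t$ is bounded. Taylor's formula and \eqref{eq:G} therefore give a constant $C$ such that
\begin{equation}\label{eq:almost}
\EE_t\Delta(\theta_{t+1})\le\Delta(\theta_t)+C\eta_t^2(1+\|\theta_t\|)^3 .
\end{equation}
Hence $\Delta(\theta_t)$ converges almost surely. The limit is $0$, by \eqref{eq:as} and $\sum_t\eta_t=\infty$. Lemma~\ref{lem:null} gives $\pi_t\to\pi_*$.

(ii) Let $\Gamma_t=\sum_{s<t}\eta_s$, which is of order $t^{1-\gamma}$. By \eqref{eq:almost},
\[
\EE_t[\Gamma_{t+1}\Delta(\theta_{t+1})]\le\Gamma_t\Delta(\theta_t)+\eta_t\Delta(\theta_t)+C\Gamma_{t+1}\eta_t^2(1+\|\theta_t\|)^3 .
\]
The last two terms are almost surely summable, by \eqref{eq:as} and $\gamma>2/3$. So $\Gamma_t\Delta(\theta_t)$ converges. Since $\sum_{t\ge1}\eta_t/\Gamma_t=\infty$, \eqref{eq:as} forces the limit to be $0$.

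(iii) By Lemma~\ref{lem:null}, $w_t=\theta_t-\theta_\infty$ lies in $N^\perp$ and tends to $0$, almost surely. The point $\theta_\infty$ is deterministic, and $F$ is positive definite on $N^\perp$. There are thus deterministic $\rho,\mu,B>0$ such that, on $\{\|w_t\|\le\rho\}$,
\[
\EE_t[w_t\cdot G_t]\le-\mu\|w_t\|^2,\qquad\|G_t\|\le B .
\]
For $t\ge1$, put
\[
c=\frac{\mu}{2B^2},\qquad Y_t=\exp\big(c\|w_t\|^2/\eta_{t-1}\big),\qquad q_t=\frac{\mu\eta_{t-1}}2 .
\]
Let $m$ be so large that $1/\eta_t-1/\eta_{t-1}\le\mu/2$ and $q_t\le1$ for all $t\ge m$. For such $t$, on $\{\|w_t\|\le\rho\}$, we expand $\|w_t+\eta_tG_t\|^2$ and apply Hoeffding's lemma to $w_t\cdot G_t$:
\begin{align*}
\EE_tY_{t+1}&\le\exp\Big(\big(c/\eta_t-2c\mu+2c^2B^2\big)\|w_t\|^2+cB^2\eta_t\Big)\\
&=\exp\big(c(1/\eta_t-\mu)\|w_t\|^2+\mu\eta_t/2\big)\le Y_t^{1-q_t}e^{q_t}\le(1-q_t)Y_t+eq_t .
\end{align*}
Let $I_t$ be the indicator that $\|w_s\|\le\rho$ for all $m\le s\le t$. Since $I_{t+1}\le I_t$, we obtain $\sup_{t\ge m}\EE[Y_tI_t]<\infty$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $Y_tI_t\le t^2$ for all large $t$.

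This holds for every large $m$, and almost surely there is such an $m$ for which $I_t=1$ for all $t\ge m$. Hence $\|w_t\|^2=O(\eta_{t-1}\log t)$. We conclude with $\eta_{t-1}/\eta_t\to1$ and $\Delta(\theta_t)=O(\|w_t\|^2)$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\subsection{Auxiliary functions}

Let $\sigma(v)=1/(1+e^{-v})$ and
\[
\alpha(v)=\int_0^1s\,\sigma'(sv)\,\dd s,\qquad\beta(v)=\frac{v}{\alpha(v)}\int_0^1s^2\sigma'(sv)\,\dd s .
\]
The function $\alpha$ is even and non-increasing on $[0,\infty)$, and
\begin{equation}\label{eq:alpha}
\tfrac1{11}\min\{1,v^{-2}\}\le\alpha(v)\le\tfrac18,\qquad|\alpha'|\le\alpha,\qquad|\beta|\le3 .
\end{equation}
The lower bound on $\alpha$ follows by restricting the integral to $s|v|\le1$, where $\sigma'(sv)\ge\sigma'(1)>2/11$. The next two bounds follow from $\sigma'\le1/4$ and $|\sigma''|\le\sigma'$. Finally, $\beta$ is odd, and for $v>0$ it equals $\int_0^vs^2\sigma'(s)\dd s/\int_0^vs\sigma'(s)\dd s$. This ratio increases to $(\pi^2/6)/\log2<3$.

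Since $\sigma'$ decays exponentially, we can fix an absolute constant $\delta\in(0,1]$ such that
\begin{equation}\label{eq:delta}
\delta\,\sigma'(v)(22+|v|)\le\alpha(v)\qquad\text{for all }v\in\RR .
\end{equation}

Let $q=2^{-30}$. Let $k(v)$ be the Kullback--Leibler divergence of the Bernoulli$(q)$ law tilted by $e^{va}$ with respect to Bernoulli$(q)$. Define $k_0(v)$ in the same way with $1/2$ in place of $q$. Then
\[
k'(v)=v\,\sigma'\Big(v+\log\frac q{1-q}\Big),\qquad k_0'(v)=v\,\sigma'(v).
\]
Moreover, $0\le k_0\le\log2$ and $0\le k\le30\log2<21$, and $k(v)\to30\log2>20$ as $v\to+\infty$.

\subsection{The task}

Let $L=\lfloor n/2\rfloor$ and $\mathcal A=\{0,1\}$. A state has three components: the number of remaining steps, a label, and a number $U\in[0,1]$. The number $U$ is drawn uniformly and independently at every step.

The labels are an idle label $\mathsf O$ and $\mathsf R_\ell,\mathsf X_\ell,\mathsf G_\ell,\mathsf Z_\ell$ for $1\le\ell\le L$. We set $\mathsf R_0=\mathsf O$. Each label other than $\mathsf O$ is active at one step, as described in the table. A label that is not active has feature $0$ and a uniform baseline, and it is unchanged by the transition.

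\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
label&active at step&feature&$\bar\pi(1|s)$&next label if $a=0$&next label if $a=1$\\\hline
$\mathsf R_\ell$&$2\ell-1$&$a-1/2$&$q$&$\mathsf O$&$\mathsf O$\\
$\mathsf X_\ell$&$2\ell-1$&$U(a-1/2)$&$1/2$&$\mathsf R_{\ell-1}$&$\mathsf O$\\
$\mathsf G_\ell$&$2\ell$&$a-1/2$&$1/2$&$\mathsf X_\ell$&$\mathsf O$\\
$\mathsf Z_\ell$&$2\ell$&$U(a-1/2)$&$1/2$&$\mathsf R_\ell$ or $\mathsf O$, equally likely&$\mathsf R_{\ell-1}$\\\hline
\end{tabular}
\end{center}

Let $\nu_\ell=2^{-10}(L+1-\ell)^{-2}$. The initial label is $\mathsf Z_\ell$ with probability $\nu_\ell$, $\mathsf G_\ell$ with probability $\delta\nu_\ell$, and $\mathsf R_L$ with the remaining probability $\nu_*\ge1/2$.

All rewards are zero, so $\pi_*=\bar\pi$ and \textbf{A1} holds with $\theta_*=0$. Write $x_\ell=\theta^{(2\ell-1)}$ and $z_\ell=\theta^{(2\ell)}$. If $n$ is odd, $\theta^{(n)}$ plays no role and we set it to $0$. The matrix $F$ is diagonal, with entries at least $\nu_\ell/12$ for $z_\ell$ and $\delta\nu_\ell/24$ for $x_\ell$. This gives the eigenvalue bound in Theorem~\ref{thm:lower}.

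Put $c_\ell=k(x_{\ell-1})$ for $\ell\ge2$, and $c_1=0$. Starting from the labels $\mathsf X_\ell$, $\mathsf G_\ell$ and $\mathsf Z_\ell$, the expected sums of the divergences $K_j$ are respectively
\begin{align*}
W_\ell^{\mathsf X}&=\int_0^1\big(k_0(sx_\ell)+\sigma(-sx_\ell)c_\ell\big)\dd s,\\
W_\ell^{\mathsf G}&=k_0(z_\ell)+\sigma(-z_\ell)W_\ell^{\mathsf X},\\
W_\ell^{\mathsf Z}&=\int_0^1\big(k_0(sz_\ell)+\sigma(sz_\ell)c_\ell+\tfrac12\sigma(-sz_\ell)k(x_\ell)\big)\dd s .
\end{align*}
By Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:gap}
\Delta=\nu_*k(x_L)+\sum_{\ell=1}^L\nu_\ell\big(W_\ell^{\mathsf Z}+\delta W_\ell^{\mathsf G}\big).
\end{equation}
The total coefficient of $k(x_\ell)$ in \eqref{eq:gap} is the probability of visiting $\mathsf R_\ell$, which we write as $\nu_\ell\omega_\ell$. For $\ell<L$, it is at most $\nu_\ell+2\nu_{\ell+1}\le9\nu_\ell$. For $\ell=L$, it is at most $1=2^{10}\nu_L$. Hence $0\le\omega_\ell\le2^{10}$.

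Let $h_\ell=\eta\nu_\ell\le2^{-7}$. Differentiating \eqref{eq:gap} and dropping the index $\ell$, one update of block $\ell$ reads
\begin{equation}\label{eq:block}
\begin{aligned}
x^+&=x+h\big[\delta\sigma(-z)\alpha(x)(c-\beta(x))-\omega k'(x)\big],\\
z^+&=z+h\,\alpha(z)\,m,\qquad m:=\tfrac12k(x)-c+\chi,
\end{aligned}
\end{equation}
where $\chi=-\beta(z)+\delta\sigma'(z)(W^{\mathsf X}-z)/\alpha(z)$. Since $0\le W^{\mathsf X}\le22$, \eqref{eq:alpha} and \eqref{eq:delta} give $|\chi|\le4$, and hence $|m|\le25$.

The other blocks enter \eqref{eq:block} only through $c\in[0,21]$ and $\omega\in[0,2^{10}]$. The estimates below hold for all such values.

\subsection{A potential that decreases very slowly}

Define $\Phi(x,z)=\Phi_1(x)+\Phi_2(z)$, where
\[
\Phi_1(x)=\int_0^x\frac{\dd v}{\delta\alpha(v)},\qquad\Phi_2(z)=\int_0^z\frac{\sigma(-v)}{\alpha(v)}\,\dd v .
\]
These functions are chosen so that $c$ cancels in the first-order variation of $\Phi$.

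The function $\Phi_1$ is increasing on $\RR$, and it is convex and unbounded on $[0,\infty)$. By \eqref{eq:alpha}, $\Phi_1(x)=O(x^3)$ as $x\to\infty$, $\bar\Phi_2:=\sup\Phi_2$ is finite, and $|(\log\Phi_2')'|\le2$. Fix an absolute constant $\bar x\ge1$ such that, for all $x\ge\bar x$,
\begin{equation}\label{eq:xbar}
k(x)\ge20,\qquad8k'(x)\le\frac12,\qquad\frac{2^{10}k'(x)}{\delta\alpha(x)}\le\frac14\exp\Big(-\big(\Phi_1(x)+\bar\Phi_2\big)^{1/4}\Big).
\end{equation}
The last condition can be met because its left-hand side is $O(x^3e^{-x})$, while the exponent on the right is $O(x^{3/4})$. Let $\Lambda_0=\max\{8^8,\ \Phi_1(\bar x)+\bar\Phi_2\}$.

\begin{lem}\label{lem:latch}
In \eqref{eq:block}, if $c\ge20$, then $z^+\le z$. If $\Phi(x,z)\ge\Lambda_0$, then $k(x)\ge20$ and
\[
\Phi(x^+,z^+)-\Phi(x,z)\ge h\Big(\sigma(-z)-\tfrac14e^{-\Phi(x,z)^{1/4}}\Big).
\]
\end{lem}

\begin{proof}
If $c\ge20$, then $m\le21/2-20+4<0$, which proves the first claim.

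Suppose that $\Phi(x,z)\ge\Lambda_0$. Then $x\ge\bar x$, so \eqref{eq:xbar} applies. In particular, $x^+\ge x-3h/8-8k'(x)\ge0$. The convexity of $\Phi_1$ on $[0,\infty)$ and \eqref{eq:xbar} give
\[
\Phi_1(x^+)-\Phi_1(x)\ge\frac{x^+-x}{\delta\alpha(x)}\ge h\sigma(-z)(c-3)-\frac h4e^{-\Phi(x,z)^{1/4}} .
\]
Next, $|z^+-z|\le25h/8<1/40$. Between $z$ and $z^+$, the function $\Phi_2'$ is therefore within a factor $e^{1/20}$ of $\Phi_2'(z)$. Hence
\[
\Phi_2(z^+)-\Phi_2(z)\ge h\sigma(-z)\big(m-25(e^{1/20}-1)\big)\ge h\sigma(-z)(m-2).
\]
Add the two inequalities, and note that $(c-3)+(m-2)=k(x)/2+\chi-5\ge1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $D_0$ be the solution of $\Phi_1(D_0)=2\Lambda_0$, which is an absolute constant. Start every block at $(x_\ell,z_\ell)=(D_0,0)$. Let $\Psi_\ell(t)$ be the value of $\Phi(x_\ell,z_\ell)$ at time $t$, so that $\Psi_\ell(0)=2\Lambda_0$. Define $T_0=0$ and, for $1\le\ell\le L$,
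\[
T_\ell=\min\{t:\Psi_\ell(t)<\Lambda_0\},\qquad\Lambda_\ell=\Lambda_0+h_\ell T_{\ell-1}/8 .
\]
By Theorem~\ref{thm:main}(iii), every $x_\ell$ and $z_\ell$ tends to $0$, so these times are finite.

\emph{First phase.} For $t<T_{\ell-1}$, Lemma~\ref{lem:latch} applied to block $\ell-1$ gives $c_\ell\ge20$. During this period, $z_\ell$ therefore stays non-positive, and $\sigma(-z_\ell)\ge1/2$. By Lemma~\ref{lem:latch} and induction on $t$,
\[
\Psi_\ell(t)\ge2\Lambda_0+h_\ell t/4\qquad\text{for all }t\le T_{\ell-1}.
\]
In particular, $\Psi_\ell(T_{\ell-1})\ge2\Lambda_\ell$ and $T_\ell>T_{\ell-1}$.

\emph{Second phase.} Let $t'$ be the first time after $T_{\ell-1}$ at which $\Psi_\ell<\Lambda_\ell$. Then $t'\le T_\ell$. By Lemma~\ref{lem:latch}, each update between $T_{\ell-1}$ and $t'$ lowers $\Psi_\ell$ by at most $\frac14h_\ell\exp(-\Lambda_\ell^{1/4})$. The total decrease exceeds $\Lambda_\ell$, so
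\begin{equation}\label{eq:delay}
h_\ell T_\ell\ge4\Lambda_\ell\exp\big(\Lambda_\ell^{1/4}\big)\ge8\exp\big(\Lambda_\ell^{1/4}\big).
\end{equation}

\emph{Conclusion.} For $\ell<L$ we have $h_{\ell+1}\ge h_\ell$, so \eqref{eq:delay} gives $\Lambda_{\ell+1}\ge\exp(\Lambda_\ell^{1/4})$. The numbers $d_\ell=\Lambda_\ell^{1/8}$ are at least $8$, and thus satisfy
\[
d_{\ell+1}\ge\exp(d_\ell^2/8)\ge\exp(d_\ell).
\]
Hence $d_L\ge\exp_{L-1}(8)$. By \eqref{eq:delay}, $\eta T_L\ge h_LT_L\ge\exp(d_L)\ge\exp_L(8)$. Finally, for $t<T_L$, Lemma~\ref{lem:latch} and \eqref{eq:gap} give $\Delta(\theta_t)\ge\nu_*k(x_L)\ge10$.
\end{proof}

\section{Counterexamples without realizability}\label{app:counter}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:counter}}]
Write $J(\theta)=J_1(\pi_\theta)$. Then $J'(\theta)=\mathrm{Cov}_{\pi_\theta}(A,r(A)-\theta A)$. Expanding the covariance over pairs of actions gives
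\[
(e^{-\theta}+1+e^\theta)^2J'(\theta)=-e^{-\theta}(10+\theta)+e^\theta(12-\theta)+4-4\theta .
\]
On $[-2,-1]$, the right-hand side is at most $-8e+14/e+12<0$. For $\theta\le-2$,
\[
J'(\theta)\le6+|\theta|\,\EE_{\pi_\theta}[(A+1)^2]\le6+|\theta|(e^\theta+4e^{2\theta})<7 .
\]
If $\eta\le1/7$, the update therefore maps $(-\infty,-1]$ into itself. On this half-line, $\pi_\theta(1)\le\pi_\theta(0)$, so
\[
J(\theta)\le\EE_{\pi_\theta}[r(A)]=10-10\pi_\theta(0)+2\pi_\theta(1)\le10 .
\]
On the other hand, $J(\theta)\to12-\log3>10.9$ as $\theta\to+\infty$.
\end{proof}

\begin{rem}
Both global convergence proofs of \citet{GV24} use a lemma stating that the parameters stay bounded, with or without \textbf{A1}. That lemma also fails without \textbf{A1}. Take $n=1$, $\mathcal S=[1,\infty)$ with $1/S_1$ uniform on $(0,1]$, $\mathcal A=\{0,1\}$, a uniform baseline, $\psi(a,s)=(a-1/2)/s$ and $r(a,s)=4a$. The derivative of the objective is $\alpha(\theta)(4-\beta(\theta))$, which is continuous and positive by \eqref{eq:alpha}. Hence $\theta_t\to\infty$. Under \textbf{A1}, boundedness is established by Lemma~\ref{lem:tower}.
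\end{rem}

\end{document}
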